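# Envelope Selection without Computability: The Superdifferentials of Linear-Quadratic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marimon and Werner (2021) recover the Euler equations from a non-differentiable Bellman equation by adding a supergradient of the value function to the state and imposing an *envelope selection condition*. We determine which sets of supergradients can occur in deterministic concave programs with a quadratic return, finitely many linear constraints and rational coefficients. At a rational interior state, the superdifferential is an intersection of rational half-spaces that an algorithm can list. Conversely, a single program with $m+10$ state variables realizes every nonempty subset of $[-1,1]^m$ of this kind, up to constant coordinates. The optimal plans involved are unique and constant after one period. Consequently a marginal value can be an uncomputable number, differentiability is undecidable, and no algorithm carries out the envelope selection, even approximately. The same sets arise as sets of optimal promises in deterministic partnerships with lotteries over finitely many allocations. At an interior steady state, by contrast, an eigenvalue test decides differentiability without linear independence of the binding constraints.

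**Keywords:** Dynamic programming, Envelope theorem, Euler equations, Recursive contracts, Computability.

**JEL Classification:** C61, C63, D86.

## 1 Introduction

A solution to a dynamic optimization problem has two parts, an allocation and the shadow prices that support it. When the value function is differentiable, its gradient supplies the prices. When it has a kink, a price must be chosen from the superdifferential, and choices at different dates must be compatible. Marimon and Werner (2021), henceforth MW, identify the compatibility requirement, which they call the envelope selection condition. They propose to carry the chosen supergradient as a co-state and to update it by a policy function.

Their results describe the superdifferential through multipliers of the Bellman equation, which contains the unknown value function. One would like three improvements: a description of the superdifferential in terms of primitives, a test for when it is a single point, and a procedure for updating the co-state. For a static concave problem with a quadratic objective and linear constraints, all three reduce to linear programming once the solution is known. We ask how much of this survives with an infinite horizon.

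The paper has three results. First, we characterize the possible superdifferentials of linear-quadratic programs with rational data (Theorem 1). The value function of such a program is computable, so its superdifferential at a rational interior state is cut out by a list of half-spaces that an algorithm can produce. Apart from compactness and non-emptiness, and up to constant coordinates, there is no other restriction. In one fixed program with eleven state variables, none of the three improvements can be made effective (Corollary 1). The allocation plays no part in the difficulty, since it reaches a steady state in one period.

Second, the same sets occur as subdifferentials, with respect to the Pareto weights, of the value of a deterministic recursive contract (Theorem 2). The technology there is a lottery over finitely many allocations, as opposed to the one-good technology of MW's Section 3.1.

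Third, we locate the boundary of the negative result on differentiability. At an interior steady state, a kink exists if and only if the Euler equations admit a geometric perturbation of the multipliers (Theorem 3). With rational linear-quadratic data, differentiability is therefore decidable at a steady state and undecidable one period before it.

The main obstacle is convexity. At a steady state, consecutive co-states are linked by a fixed system of linear inequalities, so averages of solutions are solutions. A computation, on the other hand, must branch. We construct a timer out of linear inequalities in which a fractional branch is feasible when it is taken but makes the system infeasible some periods later.

Benveniste and Scheinkman (1979) and Rincón-Zapatero and Santos (2009) give sufficient conditions for differentiability of concave value functions. Corollary 1 shows that no computably enumerable list of such conditions can be exhaustive. Cole and Kubler (2012) and Shen, Kübler and Zhou (2025) develop methods for recovering policies when the value function has kinks. Our results concern exact multipliers and do not preclude the computation of nearly optimal plans. Boldrin and Montrucchio (1986) show that smooth policy functions of concave programs are essentially arbitrary, but they put the desired policy into the return function. Our primitives are finitely many rational numbers, and they are the same for all the sets realized. The form of Theorem 1 follows Hochman and Meyerovitch (2010), who characterize the entropies of multidimensional shifts of finite type by a computability condition.

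The closest technical work is on iterated linear constraints. Koiran, Cosnard and Garzon (1994) simulate Turing machines by piecewise affine maps, whose graphs are not convex. Ben-Amram, Genaim and Masud (2012) prove undecidability for integer loops with piecewise linear updates or an irrational coefficient. Fijalkow et al. (2019) prove it for linear control systems with non-convex control sets. We know of no earlier simulation by a single rational convex polytope over the reals, which is what Proposition 2 provides. We use Minsky's (1967) coding of registers by primes and Balas's (1998) convex hull of a union of polytopes. Theorem 3 is in the spirit of the eigenvalue criteria for controllability of Hautus (1969) and of Aubin, Frankowska and Olech (1986).

Section 2 sets out the problem. Section 3 contains the construction and its consequences, and Section 4 treats steady states. The remaining proofs are in the appendix.

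## 2 The envelope selection condition

We consider the problem of MW's Appendix F,

$$V(x_0)=\max_{\{x_t\}_{t\ge1}}\ \sum_{t=0}^\infty\beta^tF(x_t,x_{t+1})\quad\text{s.t. } x_{t+1}\in X,\ \ h_i(x_t,x_{t+1})\ge0,\ \ i=1,\dots,k, \tag{1}$$

under the following conditions.

**C1.** $X\subset\mathbb R^n$ is a compact box with nonempty interior, and $0<\beta<1$.

**C2.** $F$ and all $h_i$ are concave and continuously differentiable on $X\times X$.

**C3.** For every $x\in X$ there is $y\in X$ with $h_i(x,y)>0$ for all $i$.

These imply MW's conditions D1–D4. Optimal plans exist, and $V$ is bounded, concave and satisfies the Bellman equation. We write $\partial V$ for its superdifferential. A *rational program* is a problem satisfying C1–C3 in which $F$ is quadratic, each $h_i$ is affine, and $\beta$, all coefficients and the corners of $X$ are rational.

A *co-state sequence* along a feasible plan $\{x_t\}$ is a sequence $\{\phi_t\}_{t\ge0}$ such that, for every $t$, some $\lambda_t\ge0$ satisfies $\lambda_th(x_t,x_{t+1})=0$ and

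$$D_yF(x_t,x_{t+1})+\lambda_tD_yh(x_t,x_{t+1})+\beta\phi_{t+1}=0, \tag{2}$$

$$\phi_t=D_xF(x_t,x_{t+1})+\lambda_tD_xh(x_t,x_{t+1}). \tag{3}$$

Equation (2) is the first-order condition of the Bellman equation and (3) is the envelope selection condition. Given $\phi_t\in\partial V(x_t)$, we call $\phi_{t+1}$ an *admissible successor* if it lies in $\partial V(x_{t+1})$ and satisfies (2)–(3) for such a $\lambda_t$. The policy function for the co-state must return an admissible successor.

The following is a form of MW's result and of standard duality theory.

**Proposition 1.** *Assume C1–C3, and let $\{x_t\}$ be a feasible plan contained in a compact subset of $\operatorname{int}X$.*

*(a) If it has a bounded co-state sequence $\{\phi_t\}$, then it is optimal and $\phi_t\in\partial V(x_t)$ for all $t$.*

*(b) If it is optimal, then every $\phi_0\in\partial V(x_0)$ starts a bounded co-state sequence.*

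Proof: see Appendix A.

Co-states can keep moving while the allocation is at rest. This already produces superdifferentials that are not polytopes.

**Example 1.** *(A round superdifferential)*

Let $x=(q,d)\in[-1,1]^2\times[-3,3]$ and $y=(q',d')$. Let $r_1,\dots,r_4$ be the corners of $[-1,1]^2$, and let $O$ be a rotation by an angle with cosine $3/5$. Take

$$F=d'-\tfrac12(|x|^2+|y|^2),\qquad h_i=r_i\cdot q-\beta(Or_i)\cdot q'-d'.$$

Along the plan $x_t\equiv0$, equations (2)–(3) say that the multipliers sum to one and that $\phi_t=(z_t,0)$, with $z_t$ in the square and $z_{t+1}=Oz_t$. The angle is an irrational multiple of $\pi$, so an orbit stays in the square exactly when it starts in the unit disc. Thus $\partial V(0)$ is the unit disc times $\{0\}$.

## 3 The limits of envelope selection

### 3.1 The possible superdifferentials

A real number is *computable* if an algorithm approximates it to any requested accuracy. A set of rational vectors is *computably enumerable* if an algorithm lists its elements. A convex set is *effectively closed* if it is the intersection of a computably enumerable family of closed half-spaces with rational coefficients.

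**Theorem 1.**

*(a) In a rational program, $V(x)$ is computable at every rational $x\in X$. At every rational interior $x$, the set $\partial V(x)$ is nonempty, compact, convex and effectively closed.*

*(b) Fix $m\ge1$ and a rational $\beta\in(0,1)$. There is a rational program with $m+10$ state variables and strictly concave $F$ that has the following property. For every nonempty, effectively closed convex set $C\subset[-1,1]^m$ there are a rational interior state $x$ and a rational vector $\gamma\in\mathbb R^{10}$ such that*

$$\partial V(x)=C\times\{\gamma\}.$$

*The unique optimal plan from $x$ is $(x,0,0,\dots)$, and $0\in\operatorname{int}X$.*

Multiplying $F$ by a positive integer rescales all superdifferentials, so the restriction to the unit cube is a normalization.

**Corollary 1.** *For every rational $\beta\in(0,1)$, there is a rational program with eleven state variables and strictly concave $F$ for which the following hold.*

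*(i) At some rational interior state, a one-sided partial derivative of $V$ is not a computable number.*

*(ii) The origin is an interior steady state, and no algorithm decides whether a given rational vector belongs to $\partial V(0)$.*

*(iii) Neither the set of rational interior states at which $V$ is differentiable, nor the set of those at which it is not, is computably enumerable.*

*(iv) No algorithm, given rational $x$ and $\phi\in\partial V(x)$, always returns a rational vector at distance less than one from an admissible successor of $\phi$. This remains true on inputs for which $x$ is interior, $V$ is differentiable at $x$, and the optimal plan is $(x,0,0,\dots)$.*

By (i), no numerical scheme for that derivative can have a computable stopping rule. By (iv), the co-state policy function exists but cannot be computed.

### 3.2 Linear inequalities that count

A *run* of a set $R\subset\mathbb R^N\times\mathbb R^N$ is an infinite sequence with $(z_t,z_{t+1})\in R$ for all $t$. We construct a polytope whose runs follow a machine with unbounded memory.

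Store an integer $\ell\ge0$ as the point $\langle\ell\rangle=(3^{-\ell},9^{-\ell})$. We want a signal $e$ that equals zero for $\ell$ periods and then equals one, at which time a new point $f$ is loaded. Consider the following conditions on $a,a',f\in\mathbb R^2$ and $e\in\mathbb R$:

$$a_1'=3(a_1-e)+f_1,\qquad a_2'=9(a_2-e)+f_2, \tag{4}$$

$$a_2-2a_1+1\ge0,\qquad 3a_1\le1+2e,\qquad 0\le f_1,f_2\le e\le1. \tag{5}$$

They allow the two intended moves. If $a=\langle\ell\rangle$ with $\ell>0$, then $e=0$ leads to $a'=\langle\ell-1\rangle$. If $a=\langle0\rangle$, then $e=1$ leads to $a'=f$. The next lemma rules out everything else.

**Lemma 1.** *Let $a_0=\langle\ell\rangle$, and suppose that $(a_t,e_t,f_t,a_{t+1})$ satisfies (4)–(5) for $t=0,\dots,\ell$. Then $e_0=\dots=e_{\ell-1}=0$ and $e_\ell=1$.*

Proof: Put $\xi_t=3^{t-\ell}$ and

$$\Delta_t=a_{t,2}-2\xi_ta_{t,1}+\xi_t^2.$$

Then $\Delta_0=0$. For $t<\ell$ we have $\xi_t\le1/3$, and (4)–(5) give

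$$\Delta_{t+1}=9\Delta_t-9(1-2\xi_t)e_t+f_{t,2}-6\xi_tf_{t,1}\le9\Delta_t-2e_t.$$

Since $\xi_\ell=1$, the first inequality in (5) says that $\Delta_\ell\ge0$. Hence $e_t=0$ and $f_t=0$ for all $t<\ell$. It follows that $a_\ell=(1,1)$, and the second inequality in (5) forces $e_\ell=1$. □

If $a$ is read as the first two moments of a distribution, $\Delta_t$ is the mean squared deviation from the correct counter. A premature signal makes it negative by more than any reloading can repair. The lemma assumes nothing about $f$ beyond (5), so it holds however the rest of the system responds to a fractional signal.

Put $M=m+1$ and $N=M+7$. Let $E_0,E_1,\dots$ be a standard effective enumeration of the computably enumerable subsets of $\mathbb Z^{M+1}$, and define

$$K_j=\{c\in[-1,1]^M:\ \alpha\cdot(c,1)\ge0\ \text{ for all }\alpha\in E_j\}.$$

Every effectively closed convex subset of $[-1,1]^M$ equals some $K_j$, and $j$ can be computed from an algorithm that lists the half-spaces.

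**Proposition 2.** *There are a rational polytope $R\subset\mathbb R^N\times\mathbb R^N$ and a computable sequence of rational vectors $\bar z_j\in[0,1]^7$ such that, for every $j$ and $c\in\mathbb R^M$, the point $(c,\bar z_j)$ starts a run of $R$ if and only if $c\in K_j$. Moreover, $z\cdot(0,\bar z_j)\ge0$ whenever $(z,z')\in R$.*

Proof: see Appendix B.

The timer drives a machine that lists $E_j$ and tests each inequality on $c$.

### 3.3 The dynamic program

We now make $R$ the relation between consecutive co-states. Part (a) of Theorem 1 is proved in Appendix A.

**Proof of Theorem 1(b):** For $c\in\mathbb R^M$, let $\pi c$ be $c$ with its last coordinate set to zero. Define the rational polytope

$$R_0=\{((\pi c,0),(c,0)):c\in[-1,1]^M\}\subset\mathbb R^N\times\mathbb R^N.$$

Let $(r_i,r_i')$ be the vertices of $R$ for $i\in I_1$, and the vertices of $R_0$ for $i\in I_0$.

The state is $x=(q,\theta,d)\in\mathbb R^N\times\mathbb R\times\mathbb R$, so $n=m+10$. Write $y=(q',\theta',d')$ and set

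$$F(x,y)=d'-\beta\theta'-\beta\,q\cdot q'-\tfrac12(|x|^2+|y|^2),$$

$$h_i(x,y)=r_i\cdot q-\beta r_i'\cdot q'-d'+\begin{cases}\theta,& i\in I_1,\\ 1-\theta,& i\in I_0.\end{cases}$$

Let $X=[-2,2]^{N+1}\times[-B,B]$, where $B$ is an integer greater than $2+2\max_i\|r_i\|_1$. The function $F$ is strictly concave because $\beta<1$. Condition C3 holds with $y=(0,0,-B)$.

Let $x^j=((0,\bar z_j),1,0)$ and consider the plan $(x^j,0,0,\dots)$. It is feasible and interior. At date 0 the binding constraints are exactly those in $I_0$, by the last assertion of Proposition 2. At later dates they are exactly those in $I_1$. Write $\phi_t=(z_t,\phi_t^\theta,\phi_t^d)$.

Equation (3) gives $\phi^d_t=0$ at every date. The $d'$-component of (2) then gives $\sum_i\lambda_{t,i}=1$. For $t\ge1$, the remaining components reduce to

$$\phi_t^\theta=1,\qquad (z_t,z_{t+1})=\sum_{i\in I_1}\lambda_{t,i}(r_i,r_i').$$

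So the co-state sequences from date 1 on are exactly the sequences $(z_t,1,0)$ with $\{z_t\}$ a run of $R$. All of them are bounded.

At date 0 we have $D_xF=-x^j$ and $D_yF=(-\beta(0,\bar z_j),-\beta,1)$. The multipliers select a point of $R_0$, that is, a vector $c\in[-1,1]^M$. Equations (2)–(3) become

$$\phi_1=((c,\bar z_j),1,0),\qquad\phi_0=((\pi c,-\bar z_j),-2,0). \tag{6}$$

By Proposition 2, this pair extends to a co-state sequence if and only if $c\in K_j$.

Suppose that $K_j\ne\emptyset$. By Proposition 1 the plan is optimal, and it is the only optimal plan by strict concavity. The same proposition gives

$$\partial V(x^j)=\{(c_1,\dots,c_m):c\in K_j\}\times\{\gamma_j\},\qquad\gamma_j=(0,-\bar z_j,-2,0). \tag{7}$$

Choose $j$ with $K_j=C\times\{0\}$. □

The proof also shows that the constant plan at $0$ is optimal and that

$$\partial V(0)=\{(z,1,0):z\text{ starts a run of }R\}. \tag{8}$$

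**Proof of Corollary 1:** Use this program with $m=1$. We rely on three standard facts (Rogers (1967)). The halting set $\mathcal H$ is computably enumerable but undecidable. Neither the indices of the infinite computably enumerable sets nor those of the finite ones are computably enumerable. There are disjoint computably enumerable sets $\mathcal A,\mathcal B$ that no decidable set separates.

(i) The number $\omega=\sum_{i\in\mathcal H}4^{-i-1}$ is not computable. The interval $C=[\omega,1]$ is effectively closed, as one sees by listing partial sums. At the corresponding state, the right derivative in the first coordinate is $\min C=\omega$.

(ii) Given $i$, compute $j$ such that $K_j$ is empty if $i\in\mathcal H$ and is the whole square otherwise. By (8), the vector $((0,\bar z_j),1,0)$ lies in $\partial V(0)$ if and only if $i\notin\mathcal H$.

(iii) Given the index of a computably enumerable set, list the conditions $c_1\ge0$ and $c_2=0$, and add $c_1\le2^{-l}$ when the $l$-th element of the set appears. By (7), $V$ is differentiable at the resulting state $x^j$ if and only if the set is infinite.

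(iv) Given $i$, list the condition $c_1=0$. Add $c_2=1$ if $i$ appears in $\mathcal A$, and $c_2=-1$ if $i$ appears in $\mathcal B$. The resulting $K_j$ is never empty. By (7), $V$ is differentiable at $x^j$ with the rational gradient $(0,\gamma_j)$. By (6) and (8), the admissible successors are the vectors $((c,\bar z_j),1,0)$ with $c\in K_j$. The sign of the second coordinate of the algorithm's output would therefore separate $\mathcal A$ from $\mathcal B$. □

### 3.4 The partnership problem with limited enforcement

In a recursive contract the co-state is a vector of promised utilities. Consider agents $0,\dots,I$ and an exogenous state $y_t$ that follows the path $0,1,2,1,2,\dots$. In state $y$ the planner chooses a lottery over finitely many allocations, and hence a vector of period utilities in a polytope $U(y)$. The value of the partnership is

$$W(\mu)=\max_{u_t\in U(y_t)}\ \mu\cdot\sum_{t\ge0}\beta^tu_t\quad\text{s.t.}\quad\sum_{s\ge0}\beta^su_{i,t+s}\ge v_i(y_t)\ \text{ for all }i,t.$$

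The feasible vectors of lifetime utilities form a compact convex set with support function $W$. The subdifferential $\partial W(\mu)$ is therefore the set of lifetime utility vectors of optimal contracts.

**Theorem 2.** *Let $\beta\in(0,1)$ be rational and let $C\subset[-1,1]^m$ be nonempty, convex and effectively closed. There is a partnership as above, with rational $U(y)$ and $v(y)$, such that*

*(a) some contract satisfies all participation constraints with a common positive slack;*

*(b) projection on the utilities of agents $1,\dots,m$ maps $\partial W(1,\dots,1)$ one-to-one onto $C$.*

Proof: see Appendix C.

Part (a) is the analogue of MW's interiority condition P2. Thus, without shocks or capital, the most that an agent can receive in an optimal contract may be an uncomputable number.

## 4 Differentiability at a steady state

Let $\bar x\in\operatorname{int}X$ be a steady state, meaning that the constant plan is optimal from $\bar x$. Let $I$ now denote the set of constraints that bind at $(\bar x,\bar x)$. Let $G$ and $H$ be the matrices with rows $D_xh_i$ and $D_yh_i$, $i\in I$, evaluated there. A *stationary multiplier* is a row vector $\lambda\in\mathbb R^I_+$ such that

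$$D_yF+\beta D_xF+\lambda(H+\beta G)=0.$$

Let $J\subset I$ consist of the constraints that are positive in some stationary multiplier.

**Theorem 3.** *Assume C1–C3. A stationary multiplier exists. The function $V$ fails to be differentiable at $\bar x$ if and only if there are a scalar $\zeta$ and a row vector $\eta$ with*

$$\eta(H+\beta\zeta G)=0,\qquad\eta G\ne0, \tag{9}$$

*of one of the following two kinds:*

*(a) $\zeta$ and $\eta$ are complex, $|\zeta|\le1$, and $\eta_i=0$ for $i\notin J$;*

*(b) $\zeta$ and $\eta$ are real, $0\le\zeta\le1$, and $\eta_i\ge0$ for $i\notin J$.*

*If $V$ is differentiable at $\bar x$, its gradient is $D_xF+\lambda G$ for any stationary multiplier $\lambda$.*

Proof: see Appendix D.

The static constraint qualification of MW's Appendix B asks that the rows of $H$ be independent, which excludes a solution of (9) at $\zeta=0$. In the dynamic problem the other values of $\zeta$ matter too. In Example 1, condition (a) holds with $\zeta=(3+4\sqrt{-1})/5$.

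**Corollary 2.** *Given a rational program and a rational interior steady state, it is decidable whether $V$ is differentiable there. If it is, the gradient is rational.*

Proof: Linear programming yields $J$ and a rational stationary multiplier. Conditions (a) and (b) are first-order sentences about real numbers with rational coefficients, and these are decidable by Tarski (1951). □

## 5 Conclusions

The envelope selection condition characterizes consistent multipliers, but it cannot in general be turned into an algorithm. With rational linear-quadratic data, the only restrictions on a superdifferential, up to constant coordinates, come from concavity and from the computability of the value function. An effective method must either settle for approximate optimality or assume more structure.

Two questions remain open here. Our construction uses many linearly dependent binding constraints, and we do not know what can be decided away from a steady state when the binding constraints are independent. We also do not know whether a directional derivative can be uncomputable at the steady state itself.

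## Appendix

### A Proofs of Proposition 1 and Theorem 1(a)

**Proof of Proposition 1:** (a) For every feasible pair $(x,y)$, concavity, complementary slackness and (2)–(3) give

$$F(x,y)\le F(x,y)+\lambda_th(x,y)\le F(x_t,x_{t+1})+\phi_t\cdot(x-x_t)-\beta\phi_{t+1}\cdot(y-x_{t+1}).$$

Apply this along a feasible plan starting at any $x\in X$, multiply by $\beta^t$, and sum. The terminal term vanishes because $X$ and $\{\phi_t\}$ are bounded. Hence

$$V(x)\le\sum_t\beta^tF(x_t,x_{t+1})+\phi_0\cdot(x-x_0).$$

Taking $x=x_0$ proves optimality, and then $\phi_0\in\partial V(x_0)$. The same argument applies to every tail of the plan.

(b) Suppose that $\phi_t\in\partial V(x_t)$. For feasible $(x,y)$,

$$F(x,y)+\beta V(y)-\phi_t\cdot x\le V(x)-\phi_t\cdot x\le V(x_t)-\phi_t\cdot x_t,$$

with equality throughout at $(x_t,x_{t+1})$. By C3 and the Kuhn–Tucker theorem (Rockafellar (1970), Section 28), there is $\lambda_t\ge0$ satisfying complementary slackness such that $(x_t,x_{t+1})$ maximizes

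$$F(x,y)+\lambda_th(x,y)+\beta V(y)-\phi_t\cdot x$$

on $X\times X$. The maximizer is interior, so its first-order conditions are (2)–(3) for some $\phi_{t+1}\in\partial V(x_{t+1})$. Continue by induction. The sequence is bounded because supergradients of a concave function are bounded on compact subsets of the interior of its domain. □

**Proof of Theorem 1(a):** For rational $x$, the $T$-period value is the maximum of a rational quadratic over a nonempty rational polytope, so it can be computed to any accuracy. By C3 every finite plan can be continued. The $T$-period value therefore differs from $V(x)$ by at most $\beta^T\max|F|/(1-\beta)$. Thus $V(x)$ is computable, uniformly in $x$.

At an interior point, $\partial V(x)$ is nonempty, compact and convex. For rational interior $x$ it is the intersection of the half-spaces $\{\phi:\phi\cdot(x'-x)\ge\rho\}$, taken over rational $x'\in\operatorname{int}X$ with $x'\neq x$ and rational $\rho<V(x')-V(x)$. These pairs $(x',\rho)$ are computably enumerable. □

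### B Proof of Proposition 2

*Step 1: A machine that prints inequalities.* The alphabet consists of the vectors $\delta\in\{-1,0,1\}^{M+1}$ and a symbol $\#$. Consider an algorithm that, on input $j$, enumerates $E_j$ and never halts. Whenever a vector $\alpha$ appears, it writes $\alpha=\sum_{l=0}^{L-1}2^l\delta_l$ and prints $\delta_0,\dots,\delta_{L-1},\#$.

By the universality of register machines (Minsky (1967)), this algorithm can be implemented with finitely many nonnegative integer registers and a finite program. Each instruction increments a register, decrements a positive register, branches on whether a register is zero, or prints a symbol. The first register initially holds $j$ and the others hold zero.

*Step 2: Reduction to a countdown.* We use configurations $(s,\ell,\ell')$, with $s$ in a finite set $S=\{1,\dots,|S|\}$ and integers $\ell,\ell'\ge0$. There are two kinds of moves:

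$$(s,\ell,\ell')\mapsto\begin{cases}(\sigma_0(s),\ \ell-1,\ \ell'+\kappa(s))&\text{if }\ell>0,\\ (\sigma_1(s),\ \ell',\ 0)&\text{if }\ell=0.\end{cases} \tag{10}$$

Here $\sigma_0,\sigma_1:S\to S$ and $\kappa:S\to\{0,1,2,\dots\}$. A move of the second kind may print a symbol that depends on $s$. A *pass* starts at $(s,\ell,0)$ and consists of $\ell$ moves of the first kind and one of the second.

Assign a distinct prime to each register, the prime 2 to the first. Code the registers by the product $\ell$ of these primes raised to the register contents. One pass executes one instruction, as follows. Let $P$ be the prime of the register concerned, or $P=2$ for a print instruction. The state $s$ records the instruction and the number of moves made in the pass, modulo $P$.

- For an increment, put $\kappa=P$.
- For a decrement, put $\kappa=1$ at residue zero and $\kappa=0$ otherwise.
- For a branch or a print, put $\kappa=1$.

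At the last move the residue equals $\ell$ modulo $P$, which determines the outcome of a branch. The map $\sigma_1$ selects the next instruction and resets the residue. Thus (10), started at $(s_0,2^j,0)$ for a suitable $s_0$, prints the sequence of Step 1.

*Step 3: Testing the inequalities.* Keep $c\in[-1,1]^M$ fixed and let an accumulator $w$ start at zero. It is updated by the rule

$$\begin{array}{ll} w'=\tfrac12\,(w+\delta\cdot(c,1))&\text{when $\delta$ is printed},\\ w\ge0\ \text{ and }\ w'=0&\text{when $\#$ is printed},\\ w'=w&\text{otherwise.}\end{array} \tag{11}$$

Then $|w|\le M+1$ at all times. After $\delta_0,\dots,\delta_{L-1}$ have been printed, $w=2^{-L}\alpha\cdot(c,1)$. So (11) can be obeyed forever if and only if $c\in K_j$.

*Step 4: The polytope.* Let $p_s=(s/|S|,\,s^2/|S|^2)$. These points lie on a parabola, so each is an extreme point of their convex hull. Write

$$z=(c,w,p,b,a)\in\mathbb R^M\times\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R^2,\qquad\hat z=(c,w,p,b).$$

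The configuration $(s,\ell,\ell')$ is represented by $p=p_s$, $a=\langle\ell\rangle$ and $b=\langle\ell'\rangle$.

For $s\in S$ and $e\in\{0,1\}$, let $Q_{s,e}$ be the set of $(\hat z,e,f,\hat z')$ with

$$c'=c\in[-1,1]^M,\quad |w|\le M+1,\quad b\in[0,1]^2,\quad p=p_s,\quad p'=p_{\sigma_e(s)},$$

and with the following further conditions:

- if $e=0$, then $f=0$, $b'=(3^{-\kappa(s)}b_1,\,9^{-\kappa(s)}b_2)$ and $w'=w$;
- if $e=1$, then $f=b$, $b'=(1,1)$, and $(w,w')$ satisfies (11) for the output of $s$.

Each $Q_{s,e}$ is a rational polytope, and so is the convex hull $Q$ of their union. Each pair $(p_s,e)$ is an extreme point of the convex hull of all such pairs. Consequently,

$$\text{a point of }Q\text{ with }p=p_s\text{ and }e\in\{0,1\}\text{ belongs to }Q_{s,e}. \tag{12}$$

Let $R$ be the set of $(z,z')$ with $a,a'\in[0,1]^2$ for which some $(e,f)$ satisfies (4), (5) and $(\hat z,e,f,\hat z')\in Q$. It is the projection of a rational polytope, hence a rational polytope. Put

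$$\bar z_j=(0,\ p_{s_0},\ \langle0\rangle,\ \langle2^j\rangle).$$

On $R$ the coordinates $p,b,a$ are nonnegative, and the $w$-coordinate of $\bar z_j$ is zero. This gives the last assertion of the proposition.

*Step 5: The runs.* If $c\in K_j$, represent the successive configurations of (10) and the successive values of $w$. Take $e=0$ for moves of the first kind and $e=1$ for moves of the second. This is a run starting at $(c,\bar z_j)$.

Conversely, take any run from $(c,\bar z_j)$ and choose witnesses $(e_t,f_t)$. Then $c\in[-1,1]^M$. Suppose that $z_t$ correctly represents the machine and the accumulator at the start of a pass, with $a_t=\langle\ell\rangle$. This is true at $t=0$. Lemma 1 gives

$$e_t=\dots=e_{t+\ell-1}=0,\qquad e_{t+\ell}=1.$$

Apply (12) at these dates in turn, together with (4). Each transition is the corresponding move of (10) and obeys (11). So $z_{t+\ell+1}$ correctly represents the start of the next pass. By induction (11) is obeyed forever, and $c\in K_j$. □

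### C Proof of Theorem 2

Choose $j$ with $K_j=C\times\{0\}$. For $\psi=(\psi^1,\psi^2)\in\mathbb R^N\times\mathbb R^N$, define the nonempty rational polytopes

$$P(0)=\{\psi:\psi^1=0,\ \psi^2\in[-1,1]^M\times\{\bar z_j\}\},$$

$$P(1)=\{\psi:(\beta\psi^2,\psi^1)\in R\},\qquad P(2)=\{\psi:(\beta\psi^1,\psi^2)\in R\}.$$

Let $B$ be an integer at least twice the largest sup-norm of a point in these sets.

Collect the inequalities describing all three polytopes into one rational matrix $A$ with rows $A_1,\dots,A_I$. Include as its first $m$ rows the functionals that read the first $m$ coordinates of $\psi^2$. With $v_i(y)=\min_{\psi\in P(y)}A_i\psi$, we have

$$P(y)=\{\psi:A_i\psi\ge v_i(y),\ i=1,\dots,I\}.$$

The planner chooses $g=(g^1,g^2)\in[-B,B]^{2N}$ and $\tau\in[0,\bar\tau]$, subject to $g^1=0$ in state 1 and $g^2=0$ in states 0 and 2. Here $\bar\tau$ is a positive integer greater than every $v_i(y)$. Period utilities are

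$$u_i=A_ig+\tau\quad(i\ge1),\qquad u_0=-\sum_{i\ge1}u_i-\tau.$$

This defines rational polytopes $U(y)$. Give agent 0 a rational outside option strictly below the lowest lifetime utility that any plan can yield. The plan with $g=0$ and $\tau=\bar\tau$ at all dates proves (a).

Period utilities sum to $-\tau$, so $W(1,\dots,1)\le0$. Put $\psi_t=\sum_{s\ge0}\beta^sg_{t+s}$. A plan is feasible with value zero exactly when $\tau_t=0$ and $\psi_t\in P(y_t)$ for all $t$.

Let $z_t=\psi_t^2$ for even $t$ and $z_t=\psi_t^1$ for odd $t$. Since $\psi_t=g_t+\beta\psi_{t+1}$, the restrictions on $g_t$ say that the other block of $\psi_{t+1}$ equals $z_t/\beta$. Hence $\psi_t\in P(y_t)$ for all $t$ if and only if $\psi_0^1=0$ and $\{z_t\}$ is a run of $R$ starting at some $(c,\bar z_j)$.

Conversely, such a run defines $\{\psi_t\}$ by these formulas. The actions $g_t=\psi_t-\beta\psi_{t+1}$ are then allowed, by the choice of $B$, and their discounted sums are the $\psi_t$.

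Runs exist because $K_j\ne\emptyset$, so the optimal value is zero. By Proposition 2, the optimal lifetime utility vectors are

$$\Big(-\sum_{i\ge1}A_i\psi_0,\ A\psi_0\Big),\qquad\psi_0=(0,(c,\bar z_j)),\quad c\in C\times\{0\}.$$

Agents $1,\dots,m$ receive $c_1,\dots,c_m$, which determine the whole vector. This proves (b). □

### D Proof of Theorem 3

Let $\hat y$ satisfy C3 at $\bar x$. By concavity, every component of $H(\hat y-\bar x)$ is positive. So, by (2), a bounded co-state sequence has bounded multipliers. Proposition 1 then shows that $\partial V(\bar x)$ is the set of vectors $D_xF+\lambda_0G$, taken over the bounded nonnegative solutions of

$$D_yF+\beta D_xF+\lambda_tH+\beta\lambda_{t+1}G=0. \tag{13}$$

Such a solution exists, and any limit point of its time averages is a stationary multiplier. This also proves the formula for the gradient. By averaging stationary multipliers we obtain one, $\bar\lambda$, whose support is exactly $J$.

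*Sufficiency.* Let $(\zeta,\eta)$ satisfy (a) or (b). In case (a), multiply $\eta$ by a complex scalar so that $(\operatorname{Re}\eta)G\ne0$. For small $\varepsilon>0$, the sequence $\lambda_t=\bar\lambda+\varepsilon\operatorname{Re}(\zeta^t\eta)$, with $0^0=1$, is a bounded nonnegative solution of (13). It yields a second supergradient.

*Necessity.* Suppose that $V$ is not differentiable at $\bar x$ and that (a) fails. Subtracting $\bar\lambda$ from a suitable solution of (13) gives a bounded sequence with

$$\eta_tH+\beta\eta_{t+1}G=0,\qquad\eta_0G\ne0,\qquad\eta_{t,i}\ge0\ \text{ for }i\notin J. \tag{14}$$

Choose $J_0\subset J$ indexing a basis of the span of the rows of $(G,H)$ in $J$. Re-expressing the $J$-part of each $\eta_t$ in this basis preserves (14) and boundedness. We may thus assume that $\eta_t$ vanishes on $J\setminus J_0$. Write $\eta_t^0$ for its part on $J_0$ and $\eta_t^+$ for its part off $J$. All norms below are $\ell^1$-norms.

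Let $P(\zeta)$ and $P^+(\zeta)$ consist of the rows of $H+\beta\zeta G$ in $J_0$ and off $J$, respectively. The rows of $P(\zeta)$ are independent for $|\zeta|\le1$. Indeed, a nonzero dependence $\eta$ with $\eta G\neq0$ would give (a), and one with $\eta G=0$ would also have $\eta H=0$, contrary to the choice of $J_0$.

The greatest common divisor $\chi$ of the maximal minors of $P$ therefore has no zero in the closed unit disc. Adjugates and Bézout's identity give a polynomial matrix $\tilde P$ with $P\tilde P=\chi\cdot\mathrm{Id}$. Substitute for $\zeta$ the forward shift on bounded sequences. Then (14) reads $\eta^0P=-\eta^+P^+$, so $\eta^0=-\eta^+P^+\tilde P/\chi$. The power series of $P^+\tilde P/\chi$ converges on a disc of radius greater than one. Hence there are $\rho\in(0,1)$ and $L$ such that

$$\|\eta_t\|\le L\nu_t,\qquad\text{where }\ \nu_t=\sum_{s\ge t}\rho^{s-t}\|\eta_s^+\|. \tag{15}$$

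This bound is immediate if $J_0$ is empty. Note that $\|\eta_t^+\|=\nu_t-\rho\nu_{t+1}$.

If some $\nu_t$ is zero, the sequence $\eta_t$ is eventually zero. At the last date with $\eta_tG\ne0$, (14) gives $\eta_tH=0$. This is (b) with $\zeta=0$.

Otherwise, put $\zeta=\limsup_t\nu_t^{1/t}\in[0,1]$. It suffices to find a real $\eta$ with $\eta(H+\beta\zeta G)=0$ whose part off $J$ is nonnegative and nonzero. For if such an $\eta$ had $\eta G=0$, it would have $\eta H=0$. Then $\bar\lambda+\varepsilon\eta$ would be a stationary multiplier with a positive component off $J$, which is impossible.

If $\zeta=0$, then $\nu_{t+1}/\nu_t\to0$ along a subsequence. By (14)–(15), a limit point of $\eta_t/\nu_t$ along it has $\eta H=0$ and a nonnegative part off $J$ of norm one.

If $\zeta>0$, fix $\varepsilon>0$ with $\rho\exp(\varepsilon)\le\sqrt\rho$. For an integer $T$, put

$$\omega_t=\zeta^{-t}\exp(-\varepsilon|t-T|),\qquad Z=\sum_t\omega_t\nu_t<\infty.$$

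For infinitely many $T$ we have $Z\ge\zeta^{-T}\nu_T\ge\exp(-\varepsilon T/2)$, while $\omega_0=\exp(-\varepsilon T)$. Choose $T$ with $\omega_0\le\varepsilon Z$, and let $\eta^\varepsilon=Z^{-1}\sum_t\omega_t\eta_t$. Then $\|\eta^\varepsilon\|\le L$. Since $\omega_{t-1}=\zeta\omega_t\exp(\pm\varepsilon)$, equations (14)–(15) give

$$\eta^\varepsilon(H+\beta\zeta G)=\frac\beta Z\Big[\zeta\omega_0\eta_0+\sum_{t\ge1}(\zeta\omega_t-\omega_{t-1})\eta_t\Big]G=O(\varepsilon).$$

The part of $\eta^\varepsilon$ off $J$ is nonnegative and has norm

$$Z^{-1}\sum_t\omega_t(\nu_t-\rho\nu_{t+1})\ge1-\rho\exp(\varepsilon)\ge1-\sqrt\rho.$$

A limit point of $\eta^\varepsilon$ as $\varepsilon\to0$ is the required vector. □
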